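# Splitting the sample after the Kaplan–Meier transformation: an inconsistent smoothing spline estimate and the price of leakage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dippon and Winter (2006) transform right censored responses with the Kaplan–Meier estimate and then tune a smoothing spline by splitting the sample. We construct a distribution with a one-dimensional singular design and an infinitely differentiable regression function which satisfies all their assumptions. For it, their adaptive estimate is not consistent whenever the parameter $\alpha$ of the transformation is large in absolute value. Their adaptation theorem, which is stated for every $\alpha$, is therefore false.

We also determine, up to logarithmic factors, how much arbitrarily dependent response errors of root mean square $\Delta$ can cost a spline of order $k$ in dimension $d$ that is tuned by splitting. We assume $k\ge d$, $2k>d+2$, bounded responses, and a regression function in a Sobolev ball of order $k$ that stays away from the truncation levels. If the grid of smoothing parameters has at most $n^2$ elements, contains a rate-optimal value and has smallest element $\lambda_*$, the worst-case risk is
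$$n^{-\frac{2k}{2k+d}}+\Delta^2+\min\Big\{1,\ \frac1n\Big(\frac{\Delta^2}{\lambda_*}\Big)^{\frac d{2k}}\Big\}.$$

*Key words and phrases:* censored data, smoothing splines, splitting of the sample, data leakage, measurement errors, lower bounds.

## 1 Introduction

### 1.1 Nonparametric regression and splitting of the sample

Let $(X,Y)$ take values in $[0,1]^d\times\mathbb R$, let $\mu$ be the distribution of $X$, and let $m(x)=\mathbf E[Y\mid X=x]$. The quality of an estimate $m_n$ is measured by
$$\|m_n-m\|_\mu^2=\int|m_n-m|^2\,d\mu .$$
Smoothing parameters are often chosen by fitting candidates to one half of the sample and comparing them on the other half. The usual guarantees require that the candidates be independent of the second half. A preprocessing step which uses all the data destroys this independence. We ask whether that matters when the step changes the responses very little.

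### 1.2 Right censored data

Under censoring by a variable $C$, one observes $n$ independent copies of $(X,Z,\delta)$, where $Z=\min\{Y,C\}$ and $\delta=I_{[Y<C]}$. A common approach replaces $(Z,\delta)$ by a synthetic response with conditional mean $m(X)$. This response involves the survival function of $C$, which is estimated by the Kaplan–Meier method. If this is done before the split, every learning response depends slightly on the testing data.

### 1.3 Earlier results

Synthetic responses go back to Koul, Susarla and Van Ryzin (1981) and Leurgans (1987). Fan and Gijbels (1994) embedded both proposals in a family with a real parameter $\alpha$. Kohler, Krzyżak and Schäfer (2002) obtained rates for smoothing splines under an arbitrary bounded design. Kohler (2006) treated responses with additional errors of arbitrary dependence.

Dippon and Winter (2006), cited below as DW, combined these lines of work. Their Theorem 4.3 states that such errors add only a multiple of their mean square to the error of a spline tuned by splitting. Their Theorem 3.3 states that the censored version attains the rate of Stone (1982), up to a logarithm, for every $\alpha$.

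Oracle inequalities for candidates independent of the testing data are given by Györfi et al. (2002, Chapter 7) and, under censoring, by Keleş, van der Laan and Dudoit (2004). The idea that a little information about a testing sample can suffice to overfit it is familiar from adaptive data analysis (Blum and Hardt (2015), Dwork et al. (2015)). The closest work on preprocessing is that of Moscovich and Rosset (2022), who show that unsupervised preprocessing biases cross-validation and can affect model selection. We know of no earlier example in which a shared Kaplan–Meier estimate destroys consistency, and of no earlier matching bounds for the effect of small leaks on spline selection.

### 1.4 Regularity assumptions

Let $F$ and $G$ be the survival functions of $Y$ and $C$, and let $\tau_F=\sup\{t:F(t)>0\}$. The assumptions of DW are:

**(RA1)** $X\in[0,1]^d$ a.s.

**(RA2)** $0\le Y\le L$ and $C\ge0$ a.s., and $G(L)>0$.

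**(RA3)** $C$ is independent of $(X,Y)$.

**(RA4)** $G$ is continuous.

For rates at smoothness $p$ they also require
$$-\int_0^{\tau_F}F(t)^{-p/(p+d)}\,dG(t)<\infty. \tag{1.1}$$

### 1.5 Discussion of the main results

The ratio of two successive jumps of the Kaplan–Meier estimate of $G$ records how many uncensored observations lie between them, testing observations included. In our example the resulting signal in the learning responses has order $n^{-2}$. A nearly interpolating cubic spline amplifies it by extrapolating from two close design sites. For large $|\alpha|$ this spline beats $m$ itself on the testing data, and the selection rule is driven away from $m$.

For general errors, the damage is governed by the smallest smoothing parameter on the grid. Under the assumptions of Corollary 4.3, the grid can extend down to the square of the rate-optimal parameter, and not polynomially further.

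### 1.6 Outline

Section 2 defines the estimates. Section 3 states the results for censored data and Section 4 those for general errors. They are proved in Sections 6 and 5, respectively. Two auxiliary lemmas are in Appendices A and B.

## 2 Definition of the estimate

Throughout, $n=2N$ is even. Observations $1,\dots,N$ form the learning sample and the others the testing sample.

### 2.1 Smoothing splines

For $2k>d$, let $W_k$ be the Sobolev space of order $k$ on $[0,1]^d$, with seminorm
$$J_k^2(f)=\sum_{|\kappa|=k}\frac{k!}{\kappa!}\int_{[0,1]^d}|\partial^\kappa f|^2dx .$$
Given responses $y_i$ and $\vartheta=(k,\lambda)$ with $\lambda>0$, let $\tilde f_\vartheta$ minimize
$$\frac1N\sum_{i=1}^N|f(X_i)-y_i|^2+\lambda J_k^2(f) \tag{2.1}$$
over $W_k$. If there are several minimizers, we take the one of least $\mathcal L_2([0,1]^d)$ norm, so that $\tilde f_\vartheta$ is linear in the responses. Put $f_\vartheta=T\tilde f_\vartheta$, where $T$ truncates to a given interval.

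### 2.2 Splitting of the sample

For a finite parameter set $\Theta$, put $m_n=f_{\hat\vartheta}$, where $\hat\vartheta$ minimizes
$$\sum_{i=N+1}^n|f_\vartheta(X_i)-y_i|^2 \tag{2.2}$$
over $\Theta$. DW use $\Theta=K_n\times\Lambda_n$ with
$$K_n=\{\lfloor d/2\rfloor+i:1\le i\le(\ln n)^2\},\qquad \Lambda_n=\{2^{-i}\ln n:0\le i\le n\}.$$

### 2.3 Transformation of censored data

Let $R(t)=\#\{i\le n:Z_i\ge t\}$. Under (RA3) and (RA4), the Kaplan–Meier estimate of $G$ is a.s.
$$G_n(t)=\prod_{i:\ \delta_i=0,\ Z_i\le t}\big(1-1/R(Z_i)\big).$$
Define
$$Y_i^*=(1+\alpha)\int_0^{Z_i}\frac{dt}{G(t)}-\alpha\frac{\delta_iZ_i}{G(Z_i)},$$
and define $\hat Y_i$ in the same way with $G_n$ in place of $G$. Then $\mathbf E[Y_i^*\mid X_i,Y_i]=Y_i$. For censored data the estimate uses $y_i=\hat Y_i$ and truncation to $[0,L]$.

Under (RA2)–(RA4), almost surely,
$$\sup_{t\le\tau_F}|G_n(t)-G(t)|\to0,\qquad \max_{i\le n}|\hat Y_i-Y_i^*|\to0 . \tag{2.3}$$
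If (1.1) also holds, then almost surely
$$\max_{i\le n}|\hat Y_i-Y_i^*|^2=O\big(n^{-2p/(2p+d)}\big). \tag{2.4}$$
See Stute and Wang (1993) and Lemma 6.1 of DW. These facts do not involve splitting.

## 3 Main results

**Theorem 3.1 (Inconsistency)** *Let $d=1$, $L=2$ and $\Theta=K_n\times\Lambda_n$. There are constants $\alpha_0,c>0$ and a distribution of $(X,Y,C)$ with the following properties.*

1. *(RA1)–(RA4) hold, and $Y=m(X)$ with $m\in C^\infty[0,1]$ and $1\le m\le3/2$.*
2. *For every $p\in\mathbb N$, condition (1.1) holds and $0<J_p^2(m)<\infty$.*
3. *For every $\alpha$ with $|\alpha|\ge\alpha_0$,*
$$\limsup_{n\to\infty}\mathbf E\|m_n-m\|_\mu^2\ge c .$$

**Remark 3.1** The error is bounded, so it does not tend to zero in probability. This contradicts Theorem 3.3 of DW. The gap is in their Lemma A.2, where Hoeffding's inequality is applied to the testing noise with coefficients that may depend on that noise. Their theorems for deterministic $(k,\lambda)$ do not use this lemma.

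**Remark 3.2** Our construction needs a singular design and a large $|\alpha|$. It does not decide whether the full grid is safe for the classical values $\alpha=-1$ and $\alpha=0$.

A smaller parameter set restores the rate for every $\alpha$, with $G_n$ still computed from all the data.

**Theorem 3.2 (Adaptation on a restricted grid)** *Let $d\le p\le\bar k$ be integers, let $\alpha\in\mathbb R$, and let*
$$\Theta=\{d,\dots,\bar k\}\times\{\lambda\in\Lambda_n:\lambda\ge1/n\}.$$
*Assume (RA1)–(RA4), (1.1), $m\in W_p$ and $0<\inf m\le\sup m<L$. Then for some $c<\infty$, with probability tending to one,*
$$\|m_n-m\|_\mu^2\le(\ln n)^c\,n^{-2p/(2p+d)} .$$

## 4 Splitting of the sample with additional measurement errors

In this section and the next there is no censoring, $T$ truncates to $[-1,1]$, and $c,C$ denote positive constants. The pairs $(X_i,Y_i)$ are i.i.d., and $m_n$ is computed from $y_i=Y_i+e_i$. The errors may depend on the whole sample in any way, subject to
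$$\frac1n\sum_{i=1}^ne_i^2\le\Delta^2\quad\text{a.s.},\qquad 0<\Delta\le1. \tag{4.1}$$
Let $f_\vartheta^0$ be the truncated spline computed from the exact responses, and put
$$\ell=\max_{(k,\lambda)\in\Theta}\min\Big\{1,\frac1n\Big(\frac{\Delta^2}{\lambda}\Big)^{d/(2k)}\Big\}.$$

**Theorem 4.1 (Oracle inequality)** *Let $B\ge2$, $|Y|\le B$ and $|m|\le1-1/B$. Let $\Theta\subset\{d,\dots,\bar k\}\times(0,\infty)$ have at most $n^2$ elements. Then, for $n\ge4$,*
$$\mathbf E\|m_n-m\|_\mu^2\le C\,\mathbf E\min_{\vartheta\in\Theta}\|f_\vartheta^0-m\|_\mu^2+C(\ln n)^C\Big(\frac1n+\Delta^2+\ell\Big),$$
*where $C$ depends only on $d$, $\bar k$ and $B$.*

No smoothness of $m$ and no regularity of $\mu$ is assumed here.

**Theorem 4.2 (Lower bound)** *Let $2k>d+2$. There are $c,C>0$, depending only on $k$ and $d$, with the following property. Let $n\ge C$, let $\Theta$ be any finite parameter set containing $(k,\lambda)$, and suppose that*
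$$M^*:=\min\{(\Delta^2/\lambda)^{d/(2k)},\ n/(\ln n)^2\}\ge C(1+n\Delta^2).$$
*Then there are a distribution with $|Y|\le1$ and $m=0$, and errors satisfying (4.1), for which $\mathbf E\|m_n-m\|_\mu^2\ge cM^*/n$.*

**Remark 4.1** For $\Theta=K_n\times\Lambda_n$ and any $d$, errors of size $\Delta=2^{-n/3}$ can thus produce a risk of at least $c/(\ln n)^2$. The bound in Theorem 4.3 of DW cannot hold uniformly over distributions.

Let $\mathcal R_n$ be the supremum of $\mathbf E\|m_n-m\|_\mu^2$ over all errors satisfying (4.1) and all distributions with $|Y|\le1$, $|m|\le1/2$ and $J_k^2(m)\le1$. Write $r=n^{-2k/(2k+d)}$.

**Corollary 4.3 (Worst-case rate)** *Let $k\ge d$ and $2k>d+2$. Let $\Theta=\{k\}\times\Lambda$, where $\Lambda$ has at most $n^2$ elements and meets $[r/2,2r]$. Then, for large $n$,*
$$c(\ln n)^{-2}(r+\Delta^2+\ell)\le\mathcal R_n\le C(\ln n)^C(r+\Delta^2+\ell).$$
*In particular, let $\min\Lambda=n^{-b}$. Then $\mathcal R_n$ is at most $r+\Delta^2$ up to logarithmic factors, uniformly in $\Delta$, if and only if $b\le4k/(2k+d)$.*

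For cubic splines on the line, the optimal smoothing parameter has order $n^{-4/5}$ and the limit for the grid is $n^{-8/5}$.

## 5 Proofs of the results in Section 4

We write $a\preceq b$ for $a\le C(\ln n)^Cb$, and $|\cdot|$ for the Euclidean norm. We may assume that $n$ is large.

We use Talagrand's convex concentration inequality (Boucheron, Lugosi and Massart (2013), Chapter 7) in the following form. If $\xi$ has independent, uniformly bounded coordinates and $\Phi$ is convex and $K$-Lipschitz, then
$$\mathbf P\big[|\Phi(\xi)-\mathbf E\Phi(\xi)|>CKt\big]\le Ce^{-t^2}. \tag{5.1}$$

For fixed $(k,\lambda)$, let $\mathcal Sy$ be the spline with learning responses $y$, and let $Sy$ be its vector of values at $X_1,\dots,X_N$. The matrix $S$ is symmetric with eigenvalues in $[0,1]$, and the normal equations give
$$|Sy|^2+N\lambda J_k^2(\mathcal Sy)=y^{\mathsf T}Sy\le|y|^2. \tag{5.2}$$

**Proof of Theorem 4.1.** Write $X_j'=X_{N+j}$. Let $\xi$ and $\xi'$ be the vectors of the variables $Y_i-m(X_i)$ in the two halves, and let $\sigma^2(x)=\mathbf{Var}[Y\mid X=x]$. Partition the cube into at most $\log_2n+2$ strata such that, within each stratum,
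$$\sigma^2(x')\le2\sigma^2(x)+B^2/n .$$

For each order $k$, apply Lemma A.1 in both directions. This gives $(W,\rho_j)$, which represent testing points by learning points, and $(W',\rho_i')$, which do the reverse. Condition on the designs and on these matrices. Fix $\vartheta=(k,\lambda)$ and put
$$E=n\Delta^2,\qquad U=1+E+n\ell,\qquad M=\min\{n,(n\lambda)^{-d/(2k-d)}\},$$
$$A=A_\vartheta=\sum_j(f_\vartheta^0-m)^2(X_j').$$
Each concentration bound below is taken with failure probability at most $n^{-5}$. Hence all of them hold, for all $\vartheta$, outside an event of probability $O(1/n)$.

Since $\gamma=d/(2k)\le1/2$, we have $\sqrt{EM}\le E+E^\gamma M^{1-\gamma}$. Also $E^\gamma M^{1-\gamma}\le\min\{n,(\Delta^2/\lambda)^\gamma\}$. Thus
$$\sqrt{EM}\le U. \tag{5.3}$$

*Step 1: a candidate with large variance has a large testing error.* Let $S_i$ be the columns of $S$, and set
$$V=\mathbf E|S\xi|^2=\sum_i\sigma^2(X_i)|S_i|^2 .$$
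We claim that
$$V\preceq1+M+A. \tag{5.4}$$
Write the error of the untruncated exact-response spline as $v=b+u$, where $u=\mathcal S\xi$ and $b$ depends only on the design. With $t=W'(b(X_j'))_j$ we have
$$u(X_i)+t_i=\sum_jW'_{ij}v(X_j')+\rho_i'(u).$$

By (5.2), the functional $y\mapsto\rho_i'(\mathcal Sy)$ has norm at most $\beta_i/\sqrt{N\lambda}$, with $\beta_i$ as in Lemma A.1(c). Hoeffding's inequality and that lemma give
$$\sum_i\min\{1,\rho_i'(u)^2\}\preceq1+M .$$
Moreover $|f_\vartheta^0-m|\ge\min\{|v|,1/B\}$. The sparsity of $W'$ now yields
$$\sum_i\min\{1,(u(X_i)+t_i)^2\}\preceq1+M+A. \tag{5.5}$$

Again by Hoeffding's inequality, $\max_i|u(X_i)|\le w:=C\sqrt{\ln n}$. Let $\tilde t_i$ be $t_i$ truncated to $[-w,w]$. Then
$$|u(X_i)+\tilde t_i|\le\min\{2w,|u(X_i)+t_i|\},$$
so $|S\xi+\tilde t|^2\preceq1+M+A$ by (5.5). The map $\xi\mapsto|S\xi+\tilde t|$ is convex and 1-Lipschitz, and its second moment is at least $V$. By (5.1) its value is at least $\sqrt V-C\sqrt{\ln n}$. This proves (5.4).

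*Step 2: the effect of the errors.* Let $e$ be the vector of learning errors and $g=\mathcal Se$. By (5.2), $|Se|^2\le E$ and $J_k^2(g)\le2\Delta^2/\lambda$. Lemma A.1 gives
$$g(X_j')=(WSe)_j+\rho_j(g),\qquad|WSe|^2\preceq E,\qquad\sum_j\min\{1,|\rho_j(g)|\}\preceq U. \tag{5.6}$$
In particular,
$$\sum_j(f_\vartheta-f_\vartheta^0)^2(X_j')\preceq U. \tag{5.7}$$

Now condition on $\xi$ as well. Put $z_j=(m+v)(X_j')$ and
$$\Phi(\xi')=\sup_{|y|^2\le E}\Big|\sum_j\xi_j'\big[T(z_j+(WSy)_j)-Tz_j\big]\Big| .$$
Let $W_j$ be the $j$th row of $W$, written as a column. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) give
$$(\mathbf E\Phi)^2\le16E\sum_j\sigma^2(X_j')|SW_j|^2\preceq E(V+1).$$
The last step uses that $W$ is sparse and connects only points of the same stratum.

The function $\Phi$ is convex with Lipschitz constant $\preceq\sqrt E$. By (5.1), (5.3) and (5.4), $\Phi\preceq\sqrt{UA}+U$. Together with (5.6) this gives
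$$\Big|\sum_j\xi_j'(f_\vartheta-f_\vartheta^0)(X_j')\Big|\preceq\sqrt{UA}+U. \tag{5.8}$$
Since $f_\vartheta^0$ does not depend on $\xi'$, Hoeffding's inequality gives
$$\Big|\sum_j\xi_j'(f_\vartheta^0-m)(X_j')\Big|\preceq\sqrt A. \tag{5.9}$$

*Step 3: selection.* Up to a term that does not depend on $\vartheta$, criterion (2.2) equals
$$\sum_j(f_\vartheta-m)^2(X_j')-2\sum_j(f_\vartheta-m)(X_j')(\xi_j'+e_{N+j}).$$
By (5.7)–(5.9) and the Cauchy–Schwarz inequality, its distance from $A_\vartheta$ is $\preceq\sqrt{UA_\vartheta}+U$. Therefore
$$A_{\hat\vartheta}\le4\min_\vartheta A_\vartheta+C(\ln n)^CU .$$
Bernstein's inequality, applied conditionally on the learning sample only, shows that with probability $1-O(1/n)$, for all $\vartheta$,
$$\tfrac12A_\vartheta-C\ln n\le N\|f_\vartheta^0-m\|_\mu^2\le2A_\vartheta+C\ln n .$$

Finally, (5.7) used only Lemma A.1. It therefore also holds, with probability $1-O(1/n)$, for $N$ fresh points that are independent of the data and the errors. Taking expectations gives $N\,\mathbf E\|f_{\hat\vartheta}-f_{\hat\vartheta}^0\|_\mu^2\preceq U$. The loss is bounded by 4, so the exceptional events contribute $O(1/n)$, and the theorem follows. □

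**Proof of Theorem 4.2.** We choose small constants $\rho$, $\kappa$ and $c_1$, in this order, and set $\epsilon=c_1\Delta\le\rho/4$. Let $M=q^d$ be the largest $d$th power of an integer with
$$M\le\min\{(\epsilon^2/\lambda)^{d/(2k)},\,n/(\ln n)^2\},$$
and put $h=1/q$. Then $M\ge cM^*$ and $\lambda h^{d-2k}\le\epsilon^2/M$.

*The distribution.* In the unit cube, fix a finite set of *anchors* in $(0,1/4)^d$ which determines polynomials of degree less than $k$. Let $o$ be the centre of the cube and $\mathbf u$ the first unit vector. Call the anchors, $o$ and $o+\epsilon\mathbf u$ *heavy*, and call $o+\rho\mathbf u$ the *probe*.

Place a scaled copy of this pattern in each of the $M$ subcubes of side $h$. Each probe $p_a$ has mass $\kappa/N$, and there $Y=\pm1$ with equal probabilities. The heavy points share the remaining mass equally, and there $Y=0$.

Let $n_z$ be the number of learning observations at $z$. With probability at least $1-n^{-2}$, all heavy points have $n_z\ge cN/M$. Outside this event set all errors to zero. The testing errors are always zero.

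*The target spline.* Call a probe *active* if it carries no learning observation and exactly one testing observation. Let $A$ be the number of active probes, and let $\zeta_a$ be the sum of the testing responses at $p_a$. Define two interpolants of least seminorm by prescribing their values at the learning sites:

- $f_1$ equals $\epsilon\zeta_a$ at the copy of $o+\epsilon\mathbf u$ next to each active probe $p_a$, and zero at all other learning sites.
- $f_2$ equals the mean learning response at each occupied probe, and zero at the heavy points.

For $f_1$, compare with a cut-off linear function in each active subcube. For $f_2$, compare with a bump at each occupied probe. This gives
$$J_k^2(f_1)\le Ch^{d-2k}A,\qquad J_k^2(f_2)\le C_\rho h^{d-2k}\,\#\{a:n_{p_a}>0\}. \tag{5.10}$$

Since $k-d/2\ge3/2$, a function on the unit cube which vanishes at the anchors has $C^{1,1/2}$ norm at most $CJ_k$. Rescaling, and using the prescribed difference quotient of $f_1$, we obtain
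$$\sum_{a\text{ active}}(f_1(p_a)-\rho\zeta_a)^2\le C\rho^3A,\qquad\sum_af_2(p_a)^2\le C_\rho\,\#\{a:n_{p_a}>0\}. \tag{5.11}$$

*The errors.* Let $y$ be the vector of values of $\tilde f=f_1+f_2$ at the learning sites. Let $w^{\mathsf T}Kw$ be the least value of $J_k^2$ among interpolants of a vector $w$. The normal equations show that $\tilde f$ solves (2.1) if the mean response at each site $z$ is $y_z+N\lambda(Ky)_z/n_z$. We achieve this by giving all learning observations at a site the same error.

Any $w$ has an interpolant with seminorm at most
$$C_\rho h^{d/2-k}\big(\epsilon^{-1}|w_{\rm heavy}|+|w_{\rm probe}|\big).$$
The Cauchy–Schwarz inequality for $K$ and (5.10) therefore give
$$\epsilon^2|(Ky)_{\rm heavy}|^2+|(Ky)_{\rm probe}|^2\le C_\rho Mh^{2(d-2k)} .$$
Since $N\epsilon^2\le M$, it follows for small $c_1$ that
$$\sum_ie_i^2\le2N\epsilon^2+C_\rho(N\lambda)^2Mh^{2(d-2k)}\Big(\frac M{N\epsilon^2}+1\Big)\le C_\rho'N\epsilon^2\le n\Delta^2 .$$

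*The selection.* Put $\Psi(g)=\sum_{i>N}[(g(X_i)-Y_i)^2-Y_i^2]$. Heavy points contribute at most $N\epsilon^2$ to $\Psi(T\tilde f)$. Inactive probes contribute at most $6\kappa^2M$ in expectation. Active probes contribute at most
$$\sum_{a\text{ active}}\big(2f_1^2-2\zeta_af_1+2f_2^2-2\zeta_af_2\big)(p_a).$$
By (5.11), the first two terms sum to at most $-\rho A$ when $\rho$ is small. The function $f_2$ depends only on the learning sample. Hence the third term has expected sum at most $C_\rho\kappa^2M$, and the fourth has mean zero. Also $\mathbf EA\ge\kappa(1-2\kappa)M$.

Choose $\kappa$ small and then the constant in the theorem large. We get
$$\mathbf E\Psi(m_n)\le-\tfrac12\rho\kappa M+C_\rho\kappa^2M+N\epsilon^2+1\le-\tfrac14\rho\kappa M .$$
On the other hand, $\Psi(m_n)\ge-2\sum_a\zeta_am_n(p_a)$ and $\mathbf E\sum_a\zeta_a^2=\kappa M$. By the Cauchy–Schwarz inequality, $\mathbf E\sum_am_n(p_a)^2\ge cM$. Each probe has mass $\kappa/N$, which proves the theorem. □

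**Proof of Corollary 4.3.** We first show that, for $k\ge d$, $\lambda\in[r/2,2r]$, $|Y|\le B$, $|m|\le1$ and bounded $J_k(m)$,
$$\mathbf E\|f^0_{(k,\lambda)}-m\|_\mu^2\preceq r. \tag{5.12}$$
By Birman and Solomyak (1967), for every probability measure $\nu$ on the cube and every $j\ge1$, there is a subspace of $W_k$ of codimension at most $Cj$ on which $\int g^2d\nu\le Cj^{-2k/d}J_k^2(g)$. Applied to the empirical measure, this gives $\operatorname{tr}S\le C\lambda^{-d/(2k)}\le Cnr$.

Bound the bias by comparison with $m$ in (2.1), and the noise by (5.2). The untruncated error $v$ then satisfies
$$\mathbf E\sum_{i\le N}v(X_i)^2\le Cnr,\qquad\mathbf EJ_k^2(v)\le C .$$
Lemma A.1(a),(b), applied with fresh points, gives $N\,\mathbf E\int\min\{1,v^2\}d\mu\preceq nr$. This proves (5.12), and Theorem 4.1 gives the upper bound.

The classical bound $\mathcal R_n\ge cr$ holds for every estimate, by Assouad's lemma with uniform design and responses $\pm1$. The responses $Y\equiv\Delta/2$ and $Y\equiv-\Delta/2$ can both be changed to zero, so $\mathcal R_n\ge\Delta^2/4$. These two bounds and Theorem 4.2, applied with $\lambda=\min\Lambda$, give the lower bound.

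For the last assertion, put $\gamma=d/(2k)$ and note that
$$n^{-1}(\Delta^2/\lambda)^\gamma=r^{1-\gamma}\Delta^{2\gamma}(r^2/\lambda)^\gamma .$$
If $\lambda\ge r^2$, this is at most $r+\Delta^2$. If $\lambda$ is polynomially smaller than $r^2$, take $\Delta^2=r$. □

## 6 Proof of the main results

**Proof of Theorem 3.1.** We construct the distribution, show that one candidate is positively correlated with the testing noise, and deduce that the selected candidate is far from $m$.

*Step 1: the distribution.* Fix an integer $s\ge2$, to be chosen in Step 5. Let $N_0=1$, and let $N_j$ be a sufficiently large multiple of $(8s+4)N_{j-1}$. At stage $j$, write $N=N_j$, $n=2N_j$ and $\epsilon=e^{-\sqrt n}$.

Divide $[0,1)$ into $N$ equal *slots*, and group them into *cells* of $8s+4$ consecutive slots. Each cell lies in one slot of the previous stage. Divide each cell, from left to right, into the following blocks.

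| block | $I_1$ | $O_1$ | $P$ | $I_2$ | $O_2$ | $I_3$ | $O_3$ | $I_4$ |
|---|---|---|---|---|---|---|---|---|
| number of slots | $s$ | $1$ | $1$ | $3s$ | $1$ | $3s$ | $1$ | $s$ |
| site | $x_a$ | $x_a$ | $x_P$ | $x_b$ | $x_a$ | $x_a$ | $x_a$ | $x_b$ |

We assign to each slot a closed interval in the design space, starting with $[1/4,1/2]$ at stage 0. For each cell of stage $j$, choose a point $x_a$ in the interval of its parent slot. For large $N_j$ these points can be kept at distance at least $n^{-2}$ from each other and from the ends of the parent intervals. Put
$$x_b=x_a-\epsilon n^{-4},\qquad x_P=x_a+\epsilon .$$
Give the slots pairwise disjoint intervals of positive length, each within distance $e^{-n^2}$ of the site listed in the table. For $v\in[0,1)$, let $\chi(v)$ be the common point of the intervals of all slots containing $v$.

Choose a smooth $\phi_j:[0,1]\to[0,1]$ which vanishes on $[3/4,1]$ and satisfies $\phi_j(\chi(v))=\lfloor N_jv\rfloor/N_j$. Choose $0<\eta_j\le2^{-j-1}e^{-2N_j}$ with $\eta_j\|\phi_j\|_{C^j}\le2^{-j}$, and define
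$$m=1+\sum_{j\ge1}\eta_j\phi_j,\qquad\theta=m\circ\chi .$$
The function $m$ is smooth and nonconstant, and it is constant on $[3/4,1]$. Hence $0<J_p^2(m)<\infty$ for all $p$. The function $\theta$ is strictly increasing, takes values in $[1,3/2]$, and varies by at most $e^{-n}$ on each cell of stage $j$.

Let $V$ be uniform on $[0,1)$, and set $X=\chi(V)$ and $Y=\theta(V)$. Independently, let $C$ be distributed as $Y$ with probability $1/s$, and uniformly on $[3,4]$ otherwise. Then (RA1)–(RA4) hold. The left side of (1.1) is $s^{-1}\int_0^1u^{-p/(p+1)}du<\infty$. This proves assertions 1 and 2.

From now on $|\alpha|\ge4$ is fixed and $n=2N_j\to\infty$. Put $\xi_i=Y_i^*-m(X_i)$. Since $1/2\le G\le1$ on $[0,2]$ and $G=1$ on $[0,1]$,
$$|\xi_i|\le3|\alpha|,\qquad\text{and}\qquad\tfrac12\le\xi_i/\alpha\le3\ \text{ if }\delta_i=0. \tag{6.1}$$
Before the largest observation we have $1/G_n\le n$, so $|\hat Y_i|\le n^2$ for large $n$. The hypotheses of Lemma B.1 therefore hold with probability tending to one.

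*Step 2: changing one testing observation.* Let $f$ be the candidate with parameters $(2,2^{-n}\ln n)$. A prime will denote a quantity computed after replacing $C_n$ by 3, which makes observation $n$ uncensored. The value $f'(X_n)$ does not depend on $C_n$, and $f=f'$ if $\delta_n=1$. Hence
$$\mathbf E[(f-m)(X_n)\xi_n]=\mathbf E\big[(f-f')(X_n)\,\xi_n\,I_{[\delta_n=0]}\big]. \tag{6.2}$$

We work on $\{\delta_n=0\}$ and consider the cell containing $V_n$. Outside an event of probability $o(1)$, the time $C_n$ precedes the image of this cell under $\theta$. The number $R_0$ of observed times beyond that image tends to infinity in probability.

Write $H=1/G_n$. We have $R'(t)=R(t)+I_{[C_n<t\le Y_n]}$. For times $t$ in the image of the cell, the product formula gives
$$\frac{H(t)}{H(Y_n)}\le\frac{H'(t)}{H'(Y_n)},\qquad\text{with equality if }t\ge Y_n. \tag{6.3}$$
Uniformly up to the end of that image, it also gives
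$$1\le\frac H{H'}\le\frac{R_0}{R_0-1}\prod_{i\ge R_0}\frac{i^2}{i^2-1}=1+o_{\mathbf P}(1). \tag{6.4}$$
By (2.3) and (6.4), the responses $\hat Y_i$ of the learning observations in this cell are bounded in probability, and they differ from $\hat Y_i'$ by $o_{\mathbf P}(1)$.

*Step 3: the change has a fixed sign.* With probability at least $1-2e^{-4s}$, both $x_a$ and $x_b$ carry learning observations. We show that in this case
$$\operatorname{sgn}(\alpha)(f-f')(X_n)\ge-o_{\mathbf P}(1). \tag{6.5}$$

If the site of $X_n$ carries a learning observation, the difference is $o_{\mathbf P}(1)$ by Lemma B.1(a),(b). Otherwise $V_n\in P$. Let $\bar Y_a$ and $\bar Y_b$ be the mean learning responses at $x_a$ and $x_b$, and put $D=\bar Y_a-\bar Y_b$. Lemma B.1(a),(c) gives
$$f(X_n)=T(\bar Y_a+n^4D)+o(1), \tag{6.6}$$
and the same formula holds with primes.

Suppose first that some learning observation in the cell is censored. Define $D^*$ like $D$, using the $Y_i^*$. Both $D$ and $D'$ equal $D^*+o_{\mathbf P}(1)$. Let $M$ be the number of learning observations in the cell, which is bounded in probability.

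On $\{\delta_i=0\}$, with all other variables fixed, $D^*$ is a monotone function of $C_i$ whose slope has modulus at least $1/M$. Let $\omega$ be the modulus of continuity of $G$. Given all the $V_i$, the probability that we are in the present case and $|D^*|\le\eta$ is therefore at most $M\omega(2M\eta)$. On $\{|D^*|>\eta\}$, with probability $1-o(1)$, both versions of (6.6) are truncated at the same end of $[0,2]$. Letting $\eta\to0$ proves (6.5) in this case.

Suppose next that no learning observation in the cell is censored. Their times differ from $Y_n$ by at most $e^{-n}$, so
$$D=\alpha Y_nH(Y_n)\,Q+O(ne^{-n}),\qquad Q=\frac{\operatorname{mean}_bH(Y_i)-\operatorname{mean}_aH(Y_i)}{H(Y_n)}. \tag{6.7}$$
Here the means are over the learning observations at the two sites. All blocks at $x_b$ come after $P$, so (6.3) gives $Q\ge Q'$.

For bounded $y$ and for $t$ near 1, we have $|T(y+tz)-T(y+z)|=O(|t-1|)$ uniformly in $z$. By (6.4), we may thus replace $H'(Y_n)$ by $H(Y_n)$, and $\bar Y_a'$ by $\bar Y_a$, in the primed prediction at a cost of $o_{\mathbf P}(1)$. The monotonicity of $T$ now gives (6.5).

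*Step 4: the prediction flips with positive probability.* Let $\mathcal E$ be the event that all of the following hold in the cell of $V_n$.

1. $V_n\in P\cap[1/3,2/3]$ and $\delta_n=0$.
2. Each of $I_1,\dots,I_4$ contains as many learning values $V_i$ as it has slots, and equally many testing values. No $V_i$ with $i<n$ lies in $O_1$, $P$, $O_2$ or $O_3$.
3. These $16s$ observations are uncensored.
4. Among the observations with $V_i$ beyond the cell, exactly one is censored in each of $\theta(O_1),\theta(O_2),\theta(O_3)$, and none elsewhere in the image of the cell.

We bound the successive conditional probabilities from below, in the limit and up to absolute constants.

- The first is at least $s^{-2}$.
- The second is at least $s^{-4}$, by the Poisson limit and Stirling's formula for eight counts.
- The third is at least $(1-1/s)^{16s}\ge4^{-16}$.
- The fourth is at least $s^{-3}$, because the counts per slot are asymptotically independent Poisson variables with mean $2(1-V_n)/s$.

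Hence $\liminf\mathbf P[\mathcal E]\ge c_0s^{-9}$, where $c_0>0$ is an absolute constant.

On $\mathcal E$, let $u_1,u_2,u_3$ be the jumps of $H$ at the three censoring times, and let $R_1,R_2,R_3$ be the numbers at risk. Outside an event of probability $o(1)$, $R_3\ge n/5$. Counting the observations at the two sites gives
$$H(Y_n)Q=\tfrac14(u_1-2u_2+u_3).$$
If $d_i$ uncensored times lie between the $i$th censoring time and the next, then $R_i=R_{i+1}+d_i+1$ and $u_{i+1}=u_iR_i/(R_{i+1}-1)$. Thus
$$u_{i+1}-u_i=u_i\,\frac{d_i+2}{R_{i+1}-1}.$$

In the actual sample $d_1=d_2=6s$. Since $u_2\ge u_1\ge1/n$,
$$u_1-2u_2+u_3\ge u_1\Big(\frac1{R_3-1}-\frac1{R_2-1}\Big)\ge n^{-3}.$$
In the primed sample, $Y_n$ lies between the first two censoring times, so $d_1'=6s+1$ and $d_2'=6s$. For large $n$,
$$u_1'-2u_2'+u_3'=\frac{u_1'}{R_2-1}\big(-1+O(1/n)\big)\le-\tfrac12n^{-2}.$$
By (6.6) and (6.7), the two predictions are truncated at opposite ends, and
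$$\operatorname{sgn}(\alpha)(f-f')(X_n)=2-o_{\mathbf P}(1)\quad\text{on }\mathcal E. \tag{6.8}$$

*Step 5: the selected candidate.* Fix $s$ so large that $c_1:=c_0s^{-9}-12e^{-4s}>0$. This choice does not depend on $\alpha$. Put
$$\Gamma(g)=\frac1N\sum_{i>N}(g-m)(X_i)\,\xi_i .$$
By exchangeability of the testing observations, (6.1), (6.2), (6.5) and (6.8),
$$\liminf\mathbf E\Gamma(f)\ge c_1|\alpha| .$$
Since $m_n$ minimizes (2.2) and $|f-m|\le2$, (2.3) gives $\Gamma(m_n)\ge\Gamma(f)-2-o_{\mathbf P}(1)$. Both values of $\Gamma$ are bounded. For $|\alpha|\ge\alpha_0:=\max\{4,4/c_1\}$, we obtain $\liminf\mathbf E\Gamma(m_n)\ge c_1|\alpha|/2$. By (6.1),
$$\liminf\mathbf E\,\frac1N\sum_{i>N}|m_n-m|(X_i)\ge\frac{c_1}6. \tag{6.9}$$

By Lemma B.1(a), with probability tending to one, $m_n-m$ varies by $o(1)$ on the interval of each slot. These intervals have $\mu$-measure $1/N$. If $n_w$ is the number of testing observations in slot $w$, the average in (6.9) is therefore at most
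$$\Big(\frac1N\sum_wn_w^2\Big)^{1/2}\|m_n-m\|_\mu+o(1).$$
Since $\mathbf En_w^2\le2$, the Cauchy–Schwarz inequality gives $\liminf_j\mathbf E\|m_{2N_j}-m\|_\mu^2\ge c_1^2/72$. □

**Proof of Theorem 3.2.** Map $[0,L]$ affinely onto $[-1,1]$. Apply Theorem 4.1 to the rescaled responses $Y_i^*$ and errors $\hat Y_i-Y_i^*$, with
$$\Delta^2=n^{-2p/(2p+d)}\ln n .$$
By (2.4), the inequality in (4.1) holds with probability tending to one; set the errors to zero where it fails. Since $\lambda\ge1/n$, we have $\ell\le1/n+\Delta^2$. The assertion follows from (5.12) with $k=p$ and Markov's inequality. □

## A A result for two random designs

The lemma below uses the classical device of a basis of maximal volume, which goes back to Auerbach.

**Lemma A.1** *Let $k\ge d$, and let $X_1,\dots,X_N,X_1',\dots,X_N'$ be i.i.d. in $[0,1]^d$. Fix a partition of the cube into at most $\log_2n+2$ Borel strata. For large $n$, with probability at least $1-1/n$, there is a matrix $W$, depending only on these points and on independent randomization, such that*
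$$\rho_j(g)=g(X_j')-\sum_iW_{ji}g(X_i)$$
*has the following properties.*

*(a) We have $|W_{ji}|\le1$, and $W_{ji}\ne0$ only if $X_j'$ and $X_i$ lie in the same stratum. Each row and each column has $\preceq1$ nonzero entries.*

*(b) For all $g\in W_k$,*
$$\sum_j\min\{1,|\rho_j(g)|\}\preceq1+\min\{n,J_k(g)^{d/k}\}.$$

*(c) With $\beta_j=\sup\{|\rho_j(g)|:J_k(g)\le1\}\in[0,\infty]$, for all $\tau>0$,*
$$\sum_j\min\{1,\beta_j^2/\tau\}\preceq1+\min\{n,\tau^{-d/(2k-d)}\}.$$

**Proof.** Put the $n$ points in a uniformly random order. Given the ordered list, the positions of the first sample form a uniformly distributed $N$-subset. Identify each point with its vector of monomials of degree less than $k$. Choose $l^*=O(\ln n)$ with $2^{-l^*(k-d/2)}\le n^{-1-k/d}$.

Consider the points in one stratum and one dyadic cube of level $l\le l^*$. Among their vectors, choose a basis of their span with maximal volume, remove it, and repeat. This gives groups $B_1,B_2,\dots$ of bounded size. By Cramer's rule, each vector in $B_t$ is a combination of the vectors in any earlier group, with coefficients in $[-1,1]$.

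Reveal the sample labels of $\lceil C\ln n\rceil$ consecutive groups one point at a time. Each point belongs to the first sample with conditional probability at least $1/3$. For large $C$, one of these groups therefore lies entirely in the first sample, except with probability $n^{-3}$. There are at most $n(l^*+1)$ such runs over all levels, cubes and strata. So with probability at least $1-1/n$, every run contains such a group.

Represent each point of the second sample by the last preceding group that lies entirely in the first sample. In each cube and stratum, $O(\ln n)$ points remain unrepresented, and each point is used $O(\ln n)$ times. Define row $j$ of $W$ by the representation of $X_j'$ at the finest level where it has one, and as zero if it has none. This proves (a).

There are $O((\ln n)^2)$ points without a representation. A point assigned to a cube of level $l<l^*$ is unrepresented at level $l+1$, so each such cube is assigned $O((\ln n)^2)$ points. If $X_j'$ is assigned to a cube $Q$ of level $l$, then $\rho_j$ annihilates polynomials of degree less than $k$. The scaled Sobolev inequality gives
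$$|\rho_j(g)|\le C\,2^{-l(k-d/2)}J_{k,Q}(g),$$
where $J_{k,Q}$ is the seminorm on $Q$.

By the Cauchy–Schwarz inequality and $k\ge d$, a level $l<l^*$ contributes
$$\preceq\min\{2^{ld},\,2^{-l(k-d)}J_k(g)\}\le J_k(g)^{d/k}$$
to the sum in (b). It contributes
$$\preceq\min\{2^{ld},\,2^{-2l(k-d)}/\tau\}\le\tau^{-d/(2k-d)}$$
to the sum in (c). Both sums are at most $n$, so we may assume $J_k(g)\le n^{k/d}$ and $\tau\ge n^{1-2k/d}$. Level $l^*$ then contributes $O(1)$. □

## B A deterministic lemma

**Lemma B.1** *Consider stage $j$ of the construction in Section 6, with $n=2N_j$ large. Suppose that the learning responses are bounded by $n^2$ and that the learning points occupy at least $(\ln n)^2$ cells. Let $\bar Y_z$ be the mean learning response at an occupied site $z$, and let $g$ be the untruncated spline with parameters $(2,2^{-n}\ln n)$. The following hold uniformly.*

*(a) For every $\vartheta\in K_n\times\Lambda_n$, $\ |\tilde f_\vartheta(x)-\tilde f_\vartheta(x')|\le2^n|x-x'|^{1/2}$.*

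*(b) At every occupied site, $g(z)=\bar Y_z+O(2^{-n/3})$.*

*(c) If $x_a$ and $x_b$ are occupied in a cell and $x_P$ is not, then*
$$g(x_P)=\bar Y_a+n^4(\bar Y_a-\bar Y_b)+o(1).$$

**Proof.** In this proof, primes on functions denote derivatives.

(a) Comparison with the zero function in (2.1) gives $J_k(\tilde f_\vartheta)\le n^22^{n/2}$ and $|\tilde f_\vartheta(X_i)|\le n^3$. Let $q$ be the Taylor polynomial of $\tilde f_\vartheta$ of degree $k-1$ at 0. Then $\tilde f_\vartheta-q$ vanishes at 0, and its derivative has $\mathcal L_2$ norm at most $J_k(\tilde f_\vartheta)$.

Consequently $|q|\le2n^32^{n/2}$ at $k$ points with mutual distances at least $n^{-3}$. Lagrange's formula gives $|q'|\le2k^2n^{3k+3}2^{n/2}$ on $[0,1]$. Since $k\le(\ln n)^2$, (a) follows.

(b) Write $\lambda=2^{-n}\ln n$. By (a), moving every learning point to its site changes the value of (2.1) at $g$ by less than $\lambda$. A sum of disjoint bumps of width of order $\epsilon n^{-4}$, constant near the sites, interpolates the means and has $J_2^2=O(n^{17}\epsilon^{-3})$. Comparison with this function gives
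$$\frac1N\sum_zn_z\big(g(z)-\bar Y_z\big)^2+\lambda J_2^2(g)\le\lambda n^{18}\epsilon^{-3},$$
where $n_z$ is the number of learning points at $z$. Since $\epsilon=e^{-\sqrt n}$, this proves (b). It also shows that $J_2(g)\le n^9\epsilon^{-3/2}$.

(c) The bound on $J_2(g)$ and the values of $g$ at $x_a$ and $x_b$ give $|g'|\le2n^9\epsilon^{-3/2}$ on $[0,1]$. The function $g$ is a twice continuously differentiable natural cubic spline. Its third derivative jumps by $(y_i-g(X_i))/(N\lambda)$ at $X_i$, so $|g'''|\le n^22^n$.

There are intervals of length $n^{-2}/2$ without learning points immediately to the left of the cluster at $x_b$ and to the right of the cluster at $x_a$. On these intervals $g'$ is quadratic, so $g''=O(n^{11}\epsilon^{-3/2})$ there. Across each cluster $g''$ changes by $o(1)$, and between the two clusters it is linear. The same bound on $g''$ therefore holds on all of $[x_b,x_P]$. Linear extrapolation gives
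$$g(x_P)=g(x_a)+n^4\big(g(x_a)-g(x_b)\big)+O(n^{11}\epsilon^{1/2}),$$
and (b) completes the proof. □
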